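# A Short Convergence Proof for the Weiszfeld Algorithm with Powers of Smoothed $l_p$ Distances

Claude

*Autonomous unpublished manuscript*

This paper treats the Weber problem in which cost is the $K$th power of an $\epsilon$-smoothed $l_p$ distance, with $\epsilon>0$, $1\le p\le2$ and $0<K\le p$. It gives a short proof of Morris's theorem that the Weiszfeld iterates converge from every starting point, to the minimizer when $K\ge1$ and to a stationary point when $K<1$. One tangent inequality settles the first case. The second uses the Łojasiewicz gradient inequality, which is derived here directly from Weierstrass preparation, without subanalytic geometry or resolution of singularities.

---

THE ITERATION of Weiszfeld (1937), analyzed for Euclidean distances by Kuhn (1973), was extended by Morris (1981) to powers of smoothed $l_p$ distances. Morris's Theorem 1 asserts convergence of the whole sequence of iterates for $1\le p\le 2$ and $0<K\le p$. His argument shows that every limit point is stationary. This suffices for $K\ge1$, where there is only one stationary point, but for $K<1$ it leaves open the possibility of many limit points. One cannot simply assume that the stationary points are finite in number. The analogous question for positive point charges, raised in 1969, was answered only by Enciso and Peralta-Salas (2026).

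The simplest route to the full theorem that we know from the literature has three steps.

1. Descent follows from a quadratic upper bound. See Voss and Eckhardt (1980), Beck and Sabach (2015) and, for the use of concavity made below, Lu et al. (2014).
2. An analytic objective satisfies the gradient inequality of Łojasiewicz (1965).
3. That inequality traps the iterates near any limit point. The argument is Łojasiewicz's, adapted to descent methods by Absil et al. (2005).

Zhang et al. (2014) follow this route for reweighted least squares, and Yamasaki and Tanaka (2023) do so for the closely related mean shift algorithm.

Steps 1 and 3 take a few lines each, and no novelty is claimed for them. Nearly all the work lies in step 2, which is customarily quoted. Its standard proofs rest on semianalytic or subanalytic sets (Łojasiewicz [1965], Bierstone and Milman [1988]), o-minimal structures (Kurdyka [1998]), or resolution of singularities (Feehan [2019]). Elementary proofs are known in special cases, such as Morse–Bott functions (Feehan) and isolated complex critical points (Denkowski [2014]).

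The simplification offered here is to replace those theories by two short lemmas. Beyond elementary algebra and analysis, real and complex, the only result quoted is the Weierstrass preparation theorem. Sections 1 and 2 set out the problem and the algorithm, Section 3 contains the proof, and Section 4 carries it over to several facilities.

## 1. FORMALIZATION

Let $a_1,\dots,a_n\in\mathbb R^N$ be demand points with weights $w_j>0$. Throughout, $\epsilon>0$, $1\le p\le2$ and $0<K\le p$, and $\|\cdot\|$ is the Euclidean norm. Put

$$q_{jt}(x)=(x_t-a_{jt})^2+\epsilon,\qquad L_j(x)=\Big[\sum_{t=1}^N q_{jt}(x)^{p/2}\Big]^{1/p}.$$

The problem is to

$$\text{minimize } F(x)=\sum_{j=1}^n w_jL_j(x)^K. \tag{1}$$

Morris writes $CL_p^K$ for $F$. Since only positive quantities are raised to fractional powers, $F$ extends holomorphically to a complex neighborhood of each real point.

**PROPERTY 1.** *$F(x)=\Phi(q(x))$, where $\Phi(q)=\sum_j w_j\big(\sum_t q_{jt}^{p/2}\big)^{K/p}$ is concave on the positive orthant.*

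*Proof.* The powers with exponents $p/2\le1$ and $K/p\le1$ are concave and increasing. ∎

**PROPERTY 2.** *$F$ is strictly convex when $K\ge1$.*

*Proof.* Each $q_{jt}^{1/2}$ is a positive, strictly convex function of $x_t$. The $l_p$ norm is convex and strictly increasing in each positive coordinate, so $L_j$ is strictly convex. The $K$th power is convex and strictly increasing, and therefore preserves this property. ∎

## 2. THE ALGORITHM

Define the positive continuous functions

$$\omega_{jt}(x)=\frac{\partial\Phi}{\partial q_{jt}}(q(x))=\frac K2\,w_j\,q_{jt}(x)^{p/2-1}L_j(x)^{K-p},\qquad W_t(x)=\sum_j\omega_{jt}(x).$$

Morris's iteration is $x^{r+1}=T(x^r)$, where

$$T_t(x)=\sum_j\omega_{jt}(x)\,a_{jt}\Big/W_t(x),\qquad t=1,\dots,N. \tag{2}$$

By the chain rule,

$$\nabla_tF(x)=2\sum_j\omega_{jt}(x)(x_t-a_{jt})=2W_t(x)\,[x_t-T_t(x)]. \tag{3}$$

## 3. CONVERGENCE PROOF

**LEMMA 1.** *Given $x^0$, let $s_r=\|x^{r+1}-x^r\|$. The iterates are bounded, and there are constants $A,B>0$ such that, for all $r$,*

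$$F(x^r)-F(x^{r+1})\ge As_r^2,\qquad \|\nabla F(x^r)\|\le Bs_r. \tag{4}$$

*Proof.* Let $y=T(x)$, and evaluate the weights at $x$. The concave function $\Phi$ lies below its tangent plane at $q(x)$, so

$$F(y)-F(x)\le\sum_{j,t}\omega_{jt}\,(y_t-x_t)(y_t+x_t-2a_{jt})=-\sum_tW_t\,(y_t-x_t)^2,$$

where the equality uses $\sum_j\omega_{jt}a_{jt}=W_ty_t$. By (2), the iterates stay in any compact box containing $x^0$ and the $a_j$. There each $W_t$ lies between two positive constants. Together with (3), this gives (4). ∎

Since $F\ge0$, (4) gives $\sum s_r^2<\infty$ and hence $\nabla F(x^r)\to0$. Thus every limit point is stationary. For $K\ge1$, Property 2 then shows that the bounded sequence $x^r$ converges to the unique minimizer, and that case is finished.

For $K<1$ we need the gradient inequality, Lemma 4 below. The idea is that, near a point where an analytic function has a small modulus $\eta$, one can change it by a fixed factor while moving only a positive power of $\eta$. For a monomial, one rescales each coordinate at a rate proportional to the logarithm of its size. In general one rescales the distance to the nearest root, one variable at a time.

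The ingredients are classical: Newton's polygon, Jung's (1908) induction through the discriminant, and centering at a nearby root, as in Cohen (1969). The preparation theorem of Parusiński (1994) and the complex cells of Binyamini and Novikov (2019) are much stronger constructions of a similar kind. They decompose a whole neighborhood, whereas we need only a sequence of discs. We know of no earlier proof in this form. We use the following textbook fact (Griffiths and Harris [1978], Section 0.1).

**Weierstrass preparation.** *Let finitely many functions be holomorphic near $0\in\mathbb C^N$, none identically zero. After an invertible linear change of variables, each is the product of a holomorphic function that is nonzero at $0$ and a monic polynomial in the last variable, with coefficients holomorphic in the other variables near $0$.*

Fix a sequence $\eta_k\to0$ in $(0,1)$. In Lemmas 2 and 3 the index $k$ is suppressed, limits are taken as $k\to\infty$, and **all conclusions are understood after passage to a subsequence**. Constants $C$ do not depend on $k$.

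The *order* of a bounded sequence $c$ of numbers is

$$\operatorname{ord}c=\lim\frac{\log|c|}{\log\eta}\in[0,\infty],\qquad\operatorname{ord}0=\infty.$$

The order of a sequence of vectors is that of its norm. Orders add under multiplication, and $|c|\le C|c'|$ implies $\operatorname{ord}c\ge\operatorname{ord}c'$.

Let $D$ be the open unit disc in $\mathbb C$. Call a uniformly bounded sequence $h$ of holomorphic functions on $D$ *regular* if either $h\equiv0$, or $\lambda=\operatorname{ord}h(0)$ is finite and

$$h(\zeta)/h(0)\to e^{\lambda\zeta}\quad\text{uniformly on }D.$$

Products of regular sequences are regular. Also, if $h$ is regular and $M$ is a bounded sequence of numbers of finite order $\kappa$, then

$$h(0)/M\to b\in\mathbb C\quad\text{implies}\quad h(\zeta)/M\to be^{\kappa\zeta}\ \text{ uniformly on } D. \tag{5}$$

This is clear when $b=0$, and when $b\ne0$ it holds because $\lambda=\kappa$.

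**LEMMA 2.** *(i) If $g$ and $h$ are regular and $|g(0)|\le|g(0)+h(0)|$, then $g+h$ is regular.*

*(ii) If $h$ is holomorphic on $D$ and is a root of a monic polynomial of fixed degree with regular coefficients, then $h$ is regular.*

*Proof.* (i) We may suppose $g\not\equiv0$. Then $M=g(0)+h(0)$ has finite order, $g(0)/M$ tends to some $b$, and $h(0)/M\to1-b$. Apply (5) to $g$ and to $h$, and add.

(ii) Bounded coefficients make $h$ bounded. Suppose $h\not\equiv0$. After cancelling a power of $h$, the equation reads $\sum_ic_ih^i=0$ with $c_0\not\equiv0$. Hence $|c_0(0)|\le C|h(0)|$, and $\lambda=\operatorname{ord}h(0)$ is finite. Put $H(\zeta)=h(0)e^{\lambda\zeta}$ and $u=h/H$. Then $u(0)=1$ and

$$\sum_i(c_iH^i)\,u^i=0. \tag{6}$$

The coefficients $c_iH^i$ are regular, and $M=\max_i|c_i(0)H(0)^i|$ has finite order $\kappa$. By (5), these coefficients divided by $Me^{\kappa\zeta}$ tend uniformly to constants $b_i$, not all zero.

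For every sufficiently small $\delta>0$, the polynomial $\sum b_iU^i$ has no zero on the circle $|U-1|=\delta$. By (6), the connected set $u(D)$ misses that circle for large $k$. Since it contains $1$, it lies inside. Thus $u\to1$ uniformly. ∎

**LEMMA 3.** *Let $\mathcal G$ be a fixed finite set of functions holomorphic near $0\in\mathbb C^N$, and let $x$ be a sequence of points tending to $0$. There is a sequence of holomorphic maps $\phi:D\to\mathbb C^N$ such that*

*(a) $\operatorname{ord}(\phi(0)-x)=\infty$;*

*(b) $\operatorname{ord}\operatorname{diam}\phi(D)>0$;*

*(c) $g\circ\phi$ is regular for every $g\in\mathcal G$.*

*Proof.* Use induction on $N$. The case $N=0$ is trivial, since constants are regular.

Conditions (a) and (b) force $\phi\to0$ uniformly, so (c) is automatic when $g(0)\ne0$ or $g\equiv0$. By Weierstrass preparation, we may therefore assume that each $g$ is a monic polynomial in the last variable $Z$, with coefficients holomorphic in the other variables $Y$. Adjoin $Z$ to $\mathcal G$, and let $P(Y,Z)$ be the product of all members of $\mathcal G$. Denote its roots, with multiplicity, by $\alpha_1,\dots,\alpha_d$. The coefficients of

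$$Q(Y,S)=\prod_{i,j=1}^d\,[S-(\alpha_i-\alpha_j)]$$

are symmetric polynomials in the roots, hence holomorphic in $Y$. Write $x=(y,z)$. Apply the induction hypothesis to these coefficients and to $y$, obtaining maps $\psi:D\to\mathbb C^{N-1}$.

*The roots along $\psi$.* For large $k$, a regular function vanishes everywhere or nowhere on $D$. Thus the multiplicity of $S=0$ in $Q(\psi(\zeta),S)$, which counts the ordered pairs of equal roots, does not depend on $\zeta$. Distinct roots stay distinct under a small change of $\zeta$, so no multiple root can split, as that would lower the count. A root of multiplicity $\nu$ is a simple root of $\partial^{\nu-1}P/\partial Z^{\nu-1}$, so it is locally holomorphic in $\zeta$. As $D$ is simply connected, the roots can be labelled as holomorphic functions $\alpha_i(\zeta)$ on $D$. By Lemma 2(ii), applied to $Q$, every difference $\alpha_i-\alpha_j$ is regular.

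The roots are bounded and $P(\psi(\zeta),\alpha_i(\zeta))=0$, so

$$\prod_j|\alpha_i(\zeta)-\alpha_j(0)|=|P(\psi(0),\alpha_i(\zeta))|\le C\operatorname{diam}\psi(D).$$

Write the right side as $\sigma^d$ with $\sigma\ge0$. The connected set $\alpha_i(D)$ is covered by $d$ closed discs of radius $\sigma$. Its diameter is therefore at most $2d\sigma$, which has positive order.

*The last coordinate.* Number the roots so that $\alpha_1(0)$ is nearest to $z$, and let $\mu=\operatorname{ord}(z-\alpha_1(0))$. Define

$$h(\zeta)=\begin{cases}[z-\alpha_1(0)]\,e^{\mu\zeta},&\mu<\infty,\\ 0,&\mu=\infty,\end{cases}\qquad\phi=(\psi,\ \alpha_1+h).$$

Then $h$ is regular and (a) holds. So does (b), because $h$ is constant on $D$ if $\mu=0$, and $\sup|h|$ has positive order otherwise.

Finally, each $g\in\mathcal G$ is a monic divisor of $P$, so $g\circ\phi$ is a product of factors $h+(\alpha_1-\alpha_i)$. These are regular by Lemma 2(i): either $h\equiv0$, or

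$$|h(0)|\le|z-\alpha_i(0)|=|h(0)+\alpha_1(0)-\alpha_i(0)|$$

by the choice of $\alpha_1$. This proves (c). ∎

**LEMMA 4** (Łojasiewicz's inequality). *If $f$ is holomorphic near $0\in\mathbb C^N$ and $f(0)=0$, there are $\theta\in(0,1)$ and $\rho>0$ such that $\|\nabla f(x)\|\ge|f(x)|^\theta$ for $\|x\|<\rho$.*

*Proof.* Otherwise there are points $x_k\to0$ with $\|\nabla f(x_k)\|<|f(x_k)|^{1-1/k}$. The numbers $\eta_k=|f(x_k)|$ are positive and tend to $0$. Apply Lemma 3 with these $\eta_k$ and $\mathcal G=\{f\}$.

By (a), $f(\phi(0))$ has order $1$ and $\nabla f(\phi(0))$ has order at least $1$. By (c), $f(\phi(\zeta))/f(\phi(0))\to e^\zeta$ uniformly. The derivatives at $0$ then converge to $1$, so $(f\circ\phi)'(0)$ has order $1$. But $\phi'(0)$ has positive order by (b) and Cauchy's estimate. Hence $(f\circ\phi)'(0)=\nabla f(\phi(0))\cdot\phi'(0)$ has order greater than $1$, a contradiction. ∎

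**THEOREM 1.** *Let $\epsilon>0$, $1\le p\le2$ and $0<K\le p$. For every $x^0\in\mathbb R^N$, the whole sequence $x^{r+1}=T(x^r)$ converges to a stationary point $x^*$ of $F$. If $K\ge1$, then $x^*$ is the unique minimizer of $F$.*

*Proof.* By Lemma 1 and the remark following it, the iterates have a limit point $x^*$. It is stationary, and it is the unique minimizer if $K\ge1$. The numbers $\Delta_r=F(x^r)-F(x^*)$ decrease to $0$. If one of them vanishes, (4) shows that the sequence is constant from then on. Suppose therefore that all are positive.

Take $\theta$ and $\rho$ from Lemma 4 for $f(x)=F(x^*+x)-F(x^*)$. Whenever $\|x^r-x^*\|<\rho$, we have $\Delta_r^\theta\le Bs_r$. Concavity of the power $1-\theta$ and (4) then give

$$\Delta_r^{1-\theta}-\Delta_{r+1}^{1-\theta}\ge(1-\theta)\Delta_r^{-\theta}As_r^2\ge\gamma s_r,\qquad\gamma=(1-\theta)A/B. \tag{7}$$

Set $V_r=\|x^r-x^*\|+\Delta_r^{1-\theta}/\gamma$. By (7) and the triangle inequality, $V_r<\rho$ implies $V_{r+1}\le V_r$. A subsequence of $V_r$ tends to $0$, so $V_r$ is eventually nonincreasing and tends to $0$. Hence $x^r\to x^*$. ∎

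## 4. MULTIFACILITY LOCATION

Keep the same ranges of $\epsilon$, $p$ and $K$, and let $L(u)=[\sum_t(u_t^2+\epsilon)^{p/2}]^{1/p}$. For facilities $x_1,\dots,x_m\in\mathbb R^N$ the objective is

$$G(x)=\sum_{i,j}w_{ij}L(x_i-a_j)^K+\sum_{i<l}v_{il}L(x_i-x_l)^K.$$

Assume that the weights are nonnegative and that each facility occurs in a term with positive weight. One cycle of Morris's method applies (2) to each facility in turn, with the others acting as demand points at their latest positions. Let $x^r$ be the configuration after $r$ cycles, and let $s_r=\|x^{r+1}-x^r\|$.

All facilities remain in a compact box containing their starting positions and the $a_j$, so the sums $W_t$ again lie between positive constants. Adding the $m$ descent estimates of a cycle gives the first inequality in (4) for $G$. By (3), the partial gradient for a facility just before it moves has norm at most a constant times $s_r$. The configuration at that moment is within $s_r$ of $x^r$, and $\nabla G$ is Lipschitz on bounded sets. This gives the second inequality in (4).

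Convergence in Theorem 1 used only boundedness, analyticity and (4). The cycles therefore converge from any start to a stationary point of $G$. When $K\ge1$, $G$ is convex and this point is a minimizer.
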